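# A Smoothing Newton Method That Solves Monotone Mixed Complementarity Problems with Õ(√n) Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothing Newton method of Chen and Mangasarian converges when its iterates have an accumulation point, and no bound is given on its number of steps. We smooth the whole problem by a normal density, and adjust both its mean and its covariance matrix by Newton steps. Consider a solvable mixed complementarity problem in $n$ variables whose map is monotone and Lipschitz continuous on a bounded part of the feasible box around a solution. Our algorithm reaches residual $\epsilon$ with $O(\sqrt n\log^8\kappa)$ linear equations and as many evaluations of the smooth map and its Jacobian. Here $\kappa$ is a known bound on $n$, $1/\epsilon$, the norm of a solution, and the size and Lipschitz constant of the map. No compact level set, strictly feasible point, symmetric Jacobian or scaled Lipschitz condition is needed. Each equation has $n(n+3)/2$ unknowns. The Gaussian integrals may be replaced by averages over a number of samples polynomial in $\kappa$.

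## 1 Introduction

Let $B=\{x\in R^n: l\le x\le u\}$, where the bounds may be infinite. The mixed complementarity problem (MCP) for a map $F$ asks for a zero of the natural residual

$$r(x)=x-P_B(x-F(x)),\qquad P_B(x)=x+(l-x)_+-(x-u)_+. \tag{1}$$

The nonlinear complementarity problem (NCP) is the case $B=R^n_+$. Chen and Mangasarian [5] replace $(\cdot)_+$ by its convolution $\hat p(\cdot,\beta)$ with a probability density of width $\beta$, so that a Newton step costs one linear equation. Their Theorems 3.4 and 4.3 treat solvable monotone NCPs and solvable regular MCPs with a Lipschitz Jacobian. If the iterates have an accumulation point, they converge quadratically to an approximate solution. Such a point is guaranteed only under strong monotonicity or compactness of a level set.

Later smoothing methods converge to exact solutions [19], and for monotone NCPs solvability suffices for global convergence [10]. Bounds on the number of steps have remained restricted.

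- A bound of order $\sqrt n\log(1/\epsilon)$ holds for interior point methods on monotone linear problems [13]. A smoothing method has recently attained it for linear programs over symmetric cones [7].
- Polynomial interior point bounds for nonlinear maps need a scaled Lipschitz condition or a relative of it [11]. A Lipschitz Jacobian does not imply such a condition.
- Second-order methods for smooth monotone maps have bounds polynomial in $1/\epsilon$ [17, 21].
- Cutting plane methods depend logarithmically on $\epsilon$, but their number of steps is at least linear in $n$ [16].
- For convex minimization, the entropic barrier gives order $\sqrt n\log(1/\epsilon)$ Newton steps [1]. It needs an objective function, and is evaluated by a random walk.

We ask whether order $\sqrt n$ linear equations, up to logarithms, suffice for every solvable monotone MCP with a locally Lipschitz map. Theorem 4.1 shows that they do. For monotone problems this removes the accumulation point and compactness hypotheses of [5], weakens the smoothness hypothesis, and bounds the number of steps. We know of no earlier bound for this class that is sublinear in $n$ and polylogarithmic in the other data. The nonmonotone regular problems of [5] are not covered, and we do not improve on the total arithmetic of cutting plane methods.

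Several ingredients are borrowed. Gaussian smoothing by parallel sampling is used in [9, 4]. Matching the covariance to the inverse of a smoothed Hessian is the optimality condition of Gaussian variational approximation [18], and related updates appear in [12, 15]. We also use Robinson's normal map [20], a self-concordance inequality of Bach's type [2], the hyperbolic cosine potential used in [6], and the identity behind Korn's inequality. The new part is the centering step. It permits long moves of the mean while solving only linear equations, even when the Jacobian has a large skew part.

Section 2 develops the smoothing of a monotone map. Section 3 gives the centering step, and Section 4 the algorithm for the MCP and the main theorem. Section 5 relates the method to interior point methods. Two technical proofs are in the Appendix.

We close with notation. The Euclidean norm of a vector is $|x|$. For a symmetric matrix $S$, $\|S\|_k$ is the $\ell_k$ norm of its eigenvalues. We work with pairs $w=(v_w,S_w)$ of a vector and a symmetric matrix, with inner product $\langle w,w'\rangle=v_w^Tv_{w'}+\operatorname{tr}S_wS_{w'}$ and norm $\|w\|$. The derivative in direction $w$ is $\partial_w$, and $[0,p]$ is a line segment. Arithmetic on real numbers is exact.

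The letter $C$ denotes absolute constants that may vary. The constants $C_0\ge400$, $C_1$, $C_2\ge8$ and $C_3$ are fixed in that order. Throughout, $\kappa\ge\max\{n,\kappa_0\}$, where the absolute constant $\kappa_0$ is chosen last. We put

$$L=C_0\log\kappa,\qquad \eta=L^{-5},\qquad \omega=\kappa^{-3}.$$

## 2 Gaussian Smoothing of a Monotone Map

Let $T:R^n\to R^n$ be monotone, with Lipschitz constant at most $\kappa^{10}$. The symmetric part $J(y)$ of $\nabla T(y)$ exists almost everywhere and is positive semidefinite. For a pair $p$ with $\Sigma_p=I+2S_p$ positive definite, let $y$ be normal with mean $v_p$ and covariance $\Sigma_p$. Define

$$g(p)=E\,T(y),\qquad H(p)=E\,J(y),\qquad \Gamma(p)=\big(g(p),\,H(p)-\Sigma_p^{-1}\big). \tag{2}$$

The map $\Gamma$ is infinitely differentiable. Let $Q_p[w,w']$ be the symmetric part of the bilinear form $\langle w,\nabla\Gamma(p)w'\rangle$, and put

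$$Q_p[w]=Q_p[w,w],\qquad R_p(S)=Q_p[(0,S)].$$

We work in the set

$$\mathcal N=\{p:\ \|S_p\|_\infty\le 1/40,\ \|H(p)-I\|_\infty\le1/10\}.$$

Let $\mathcal N_0$ be the set defined by the halved bounds $1/80$ and $1/20$. The next two lemmas are proved in the Appendix.

**Lemma 2.1** *Let $0\le h\le\kappa^{12}b$ be measurable, with $b>0$, and let $c\in\{1/2,1\}$. Let $f(p)$ be the expectation of $h$ under the normal law with mean $v_p$ and covariance $cI+2S_p$. If $\|S_p\|_\infty\le1/40$ and $f(p)\le b$, then*

$$|\partial_w^kf(p)|\le (C\|w\|\log\kappa)^k\,b,\qquad k=1,2.$$

**Lemma 2.2** *If $s'<s$ and both $s'p$ and $sp$ lie in $\mathcal N$, then $\langle p,\Gamma(sp)-\Gamma(s'p)\rangle\ge0$.*

**Proposition 2.1 Properties of $\Gamma$.** *Let $p\in\mathcal N$ and $w=(v,S)$, and let $w'$ be any pair. For a suitable $C_0$:*

*(1) $\|\partial_{w'}H(p)\|_\infty\le L\|w'\|$.*

*(2) $Q_p[w]\ge\frac12\|S\|_2^2$ and $0.9|v|^2\le Q_p[(v,0)]\le1.1|v|^2$.*

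*(3) $R_p(S)\le L^3\|S\|_{4/3}^2$ and $\|w\|^2\le\kappa\,Q_p[w]$.*

*(4) $|\partial_{w'}^kQ_p[w]|\le L^k\|w'\|^kQ_p[w]$ for $k=1,2$.*

**Proof** (1) Apply Lemma 2.1 to $h=z^TJz$ for unit vectors $z$. This gives $\|\partial_{w'}^kH\|_\infty\le(C\|w'\|\log\kappa)^k$ for $k=1,2$.

(2) Write $\Sigma=\Sigma_p$ and $\tilde Q_p=v^T\partial_wg+\operatorname{tr}(S\,\partial_wH)$. Then

$$Q_p[w]=\tilde Q_p+2\operatorname{tr}(S\Sigma^{-1})^2 .$$

Differentiating a Gaussian expectation in direction $w$ applies the operator $v^T\nabla+\operatorname{tr}(S\nabla^2)$ to the integrand. With $\xi=\Sigma^{-1}(y-v_p)$, integration by parts gives

$$E\,\xi_if=E\,\partial_if,\qquad E\,\xi_i\xi_jf=E\,\partial_i\partial_jf+(\Sigma^{-1})_{ij}Ef .$$

Expanding the left side below, first for smooth $T$ and then by mollification, we obtain

$$E\,(v+S\xi)^TJ(y)(v+S\xi)=\tilde Q_p+\operatorname{tr}\big(S\Sigma^{-1}SH(p)\big). \tag{3}$$

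This holds for every positive definite $\Sigma$, and its left side is nonnegative. On $\mathcal N$ it follows that

$$Q_p[w]\ge\Big(\frac{2}{1.05^2}-\frac{1.1}{0.95}\Big)\|S\|_2^2\ge\tfrac12\|S\|_2^2 .$$

Also $Q_p[(v,0)]=v^TH(p)v$.

(3) The proof of (1) gives $R_p(S)\le C\log\kappa\,\|S\|_1\|S\|_2$. Order the eigenvalues of $S$ by decreasing modulus, and let $S_j$ be the spectral part with indices $2^j,\dots,2^{j+1}-1$. These eigenvalues have modulus at most $2^{-3j/4}\|S\|_{4/3}$, so $\|S_j\|_1\|S_j\|_2\le\|S\|_{4/3}^2$. Since $R_p^{1/2}$ is a norm and there are at most $1+\log_2n$ parts,

$$R_p(S)\le C\log^3\kappa\,\|S\|_{4/3}^2 .$$

Moreover,

$$0.9|v|^2\le2Q_p[w]+2R_p(S). \tag{4}$$

Together with $\|S\|_{4/3}^2\le\sqrt n\|S\|_2^2\le2\sqrt n\,Q_p[w]$, this gives $\|w\|^2\le\kappa Q_p[w]$.

(4) Let $h(x)$ be the left side of (3) for mean $x$ and covariance $I/2$. Then

$$0\le h\le2\kappa^{10}\|w\|^2\le2\kappa^{11}Q_p[w].$$

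Average $h$ over a normal $x$ with mean $v_p$ and covariance $\Sigma_p-I/2$. Both $\tilde Q$ and $H$ are Gaussian convolutions of fixed derivatives of $T$, so $Eh=\tilde Q_p+2\operatorname{tr}(S^2H(p))$. Hence

$$Q_p[w]=Eh-2\operatorname{tr}(S^2H(p))+2\operatorname{tr}(S\Sigma_p^{-1})^2,\qquad Eh\le6Q_p[w].$$

This identity also holds near $p$. Lemma 2.1 bounds the derivatives of its first term. The $k$th derivatives of the other two are at most $(C\|w'\|\log\kappa)^k\|S\|_2^2$, and (2) completes the proof. □

The form $Q$ determines all second derivatives of $\Gamma$, including those of the skew part of its Jacobian:

$$\langle w,\nabla^2\Gamma[w',w'']\rangle=\partial_{w'}Q[w'',w]+\partial_{w''}Q[w',w]-\partial_wQ[w',w'']. \tag{5}$$

This is checked by expanding the right side. By Proposition 2.1(4), each term there obeys a bound of the form

$$|\partial_wQ[w',w'']|\le L\|w\|\,Q[w']^{1/2}Q[w'']^{1/2}. \tag{6}$$

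We next study $\Gamma$ along a segment $[0,p]\subset\mathcal N$. Put

$$D(p)=\langle p,\Gamma(p)-\Gamma(0)\rangle=\int_0^1Q_{sp}[p]\,ds .$$

Proposition 2.1 gives $\|S_p\|_2^2\le2D(p)$ and $\|p\|^2\le\kappa D(p)$.

Let $M_p$ be the self-adjoint operator on symmetric matrices whose quadratic form is $M_p[S]=R_0(S)+R_p(S)$. Define the Hilbert norm

$$N_p(w)=\big(|v_w|^2+M_p[S_w]\big)^{1/2},$$

and let $N_p^*$ be its dual. Proposition 2.1 and (4) give

$$\|w\|\le N_p(w)\le\kappa\|w\|,\qquad \|\Delta\|_4\le\sqrt2\,L^{3/2}N_p^*((0,\Delta)), \tag{7}$$

$$N_p(w)^2\le4\big(Q_{p'}[w]+M_p[S_w]\big)\quad\text{for }p'\in\{0,p\}. \tag{8}$$

The following proposition needs only $D(p)$ to be small. The vector $v_p$ may be long.

**Proposition 2.2** *Let $[0,p]\subset\mathcal N$ and $D(p)\le L^{-4}$. For $s\in[0,1]$ and $\sigma\in[1/2,1]$:*

*(1) $R_{sp}\le3(R_0+R_{\sigma p})$. In particular, $Q_{sp}[w]\le6N_p(w)^2$.*

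*(2) $N_p^*\big(\Gamma(sp)-\Gamma(0)+s\nabla\Gamma(0)^Tp\big)\le6\,D(p)^{1/2}$.*

**Proof** (1) Fix $w=(0,S)$ and write $D=D(p)$. Let $b(s)=R_{sp}(S)$, let $\bar b$ be its maximum on $[0,1]$, and let $c(s)=\langle p,\nabla^2\Gamma(sp)[w,w]\rangle$. By (5) and the symmetry of derivatives,

$$b'(s)=2\,\partial_wQ_{sp}[p,w]-c(s),\qquad c'(s)=\partial_w^2Q_{sp}[p].$$

Use (6), Proposition 2.1(4) and $\|w\|^2\le2\bar b$ to get

$$|b(s)-b(0)+s\,c(0)|\le2L\|w\|(\bar bD)^{1/2}+L^2\|w\|^2D\le\bar b/10 .$$

Thus $b$ is within $\bar b/10$ of an affine function. Expressing that function by its values at $0$ and $\sigma$ gives $\bar b\le b(0)+2b(\sigma)+0.3\bar b$. This proves the first claim. The second follows with $\sigma=1$ from $Q_{sp}[w]\le2.2|v_w|^2+2R_{sp}(S_w)$.

(2) For any $w$,

$$\langle w,\nabla\Gamma(\tau p)p\rangle=2Q_{\tau p}[p,w]-\langle p,\nabla\Gamma(\tau p)w\rangle .$$

The last inner product has derivative $\partial_wQ_{\tau p}[p]$ with respect to $\tau$. Therefore

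$$\langle w,\Gamma(sp)-\Gamma(0)+s\nabla\Gamma(0)^Tp\rangle=2\int_0^sQ_{\tau p}[p,w]\,d\tau-\int_0^s(s-\tau)\,\partial_wQ_{\tau p}[p]\,d\tau .$$

The right side is at most $2\sqrt{6D}\,N_p(w)+LD\|w\|\le6\sqrt D\,N_p(w)$ in modulus. □

**Lemma 2.3** *Let $[0,q]\subset\mathcal N_0$, $D(q)\le L^{-4}$ and $N_q(p-q)\le1/(80L)$. Then $[0,p]\subset\mathcal N$, and $\frac12Q_{sq}\le Q_{sp}\le2Q_{sq}$ for $s\in[0,1]$. Moreover,*

$$D(p)\le4D(q)+24N_q(p-q)^2,\qquad D(q)\le4D(p)+12N_q(p-q)^2 .$$

**Proof** By Proposition 2.1(1), every point within distance $1/(80L)$ of $\mathcal N_0$ lies in $\mathcal N$. Integrating Proposition 2.1(4) from $sq$ to $sp$ compares the two forms. For the last two inequalities, use $Q[w+w']\le2Q[w]+2Q[w']$ and Proposition 2.2(1) in the integrals defining $D$. □

## 3 The Centering Step

Put $Z=H(0)-I$ and $\Delta(p)=H(p)-\Sigma_p^{-1}-Z$. In this section we assume

$$|g(0)|\le\omega,\qquad \|Z\|_\infty\le1/200. \tag{9}$$

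Given a symmetric $Y$ with $\|Y\|_2=1$, we seek a pair $p$ for which $g(p)$ remains small and $\operatorname{tr}(Y\Delta(p))$ is negative. For a predicted pair $q$ and a number $a>0$, we approximately solve

$$\Theta(p):=\big(g(p),\ \Delta(p)+M_q(S_p+aY)\big)=0. \tag{10}$$

Progress is measured by

$$e=\big(D(p)+M_q[S_p+aY]\big)^{1/2}.$$

Evaluations of $\Gamma$ and $\nabla\Gamma$ may have errors of norm at most $\kappa^{-C_3}$. The algorithms use computed values, while the proofs refer to exact ones. Differentiating the Gaussian density shows that $\|\nabla\Gamma(p)\|\le\kappa^{11}$ whenever $\|S_p\|_\infty\le1/40$.

**Algorithm 3.1 Centering Algorithm.** *Start with $q=0$ and $a=1/\kappa$.*

*(1) **Newton Steps** Starting from $p=q$, replace $p$ by $p-\nabla\Theta(q)^{-1}\Theta(p)$, and do this $\lceil C_3\log\kappa\rceil$ times.*

*(2) If $e\ge\eta/C_2$, return $p$.*

*(3) **Stepsize** Call $s\in[1,2]$ acceptable if $\|H(sp)-I\|_\infty\le1/15$ and $D(sp)\le\eta^2/2$. If $2$ is acceptable, take $s=2$. Otherwise bisect $[1,2]$, $\lceil C_3\log\kappa\rceil$ times, keeping the left end acceptable and the right end unacceptable. Let $s$ be the final left end.*

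*(4) Set $q=sp$, replace $a$ by $sa$, and go to step (1).*

Call $(q,a)$ *admissible* if $[0,q]\subset\mathcal N_0$, $D(q)\le\eta^2$, and

$$N_q^*(\Gamma(q)-\Gamma(0))+M_q[S_q+aY]^{1/2}\le C_1\eta .$$

The starting values are admissible, because $M_0[Y]\le2L^3\sqrt n$. The analysis also uses

$$V_q(p,a)=N_q^*(\nabla\Gamma(0)^Tp)+M_q[S_p+aY]^{1/2},$$

which is a seminorm in $(p,a)$.

**Lemma 3.1** *Let $(q,a)$ be admissible. Then step (1) is well defined, and its result satisfies*

$$N_q(p-q)\le10C_1\eta,\qquad N_q^*(\Theta(p))\le\omega/4,\qquad e\le CC_1\eta,\qquad V_q(p,a)\le C(e+\omega),$$

*where $C$ does not depend on $C_1$.*

**Proof** By (8), $\langle w,\nabla\Theta(q)w\rangle\ge N_q(w)^2/4$. So $\nabla\Theta(q)^{-1}$ exists and has norm at most $4$ from $N_q^*$ to $N_q$.

Consider the $N_q$-ball of radius $10C_1\eta$ about $q$. Lemma 2.3 and Proposition 2.2(1) give $Q[w]\le12N_q(w)^2$ on it. By (5) and (6),

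$$N_q^*(\nabla^2\Theta[w',w''])\le36L\,N_q(w')N_q(w'').$$

The iteration map therefore has Lipschitz constant at most $1440\,C_1L\eta\le1/4$ on the ball. It moves $q$ by at most $4(C_1\eta+\omega)$, so it maps the ball into the concentric ball of radius $7C_1\eta$.

Evaluation errors change each step by at most $\kappa^{C-C_3}$. Hence, for large $C_3$, the iterates stay in the ball and end within $\kappa^{-20}$ of a zero of $\Theta$. This gives the first two bounds. The third follows from Lemma 2.3 and admissibility.

Finally, (9) and (10) give $N_q^*(\Gamma(p)-\Gamma(0))\le e+2\omega$. The forms $M_p$ and $M_q$ are within a factor $2$ of each other, so Proposition 2.2(2) gives the fourth bound. □

**Lemma 3.2** *Suppose that $(q,a)$ is admissible and step (2) does not return. For a suitable $C_1$, the values $(sp,sa)$ produced by step (3) are admissible. They satisfy $V_{sp}(sp,sa)\le C\eta/C_2$, and either $s=2$ or $D(sp)\ge\eta^2/4$.*

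**Proof** Here $e\le2\eta/C_2\le\eta/4$. Let $\bar s$ be the largest number in $[1,2]$ with $[0,\bar sp]\subset\mathcal N$ and $D(\bar sp)\le\eta^2$.

Take any $s\in[1,\bar s]$. Apply Proposition 2.2(1) to the segment $[0,sp]$, with $\sigma=1/s$ and with $\sigma=1$. It shows that $M_{sp}$ and $M_p$ are within a factor $4$ of each other. Lemmas 2.3 and 3.1 then give $V_{sp}(sp,sa)\le C\eta/C_2$. By Proposition 2.2(2),

$$N_{sp}^*(\Gamma(\tau p)-\Gamma(0))\le C\eta,\qquad 0\le\tau\le s .$$

From (7), $\|\Delta(\tau p)\|_\infty\le CL^{3/2}\eta$. Also $\|\tau S_p\|_2\le\sqrt2\eta$ and $H-I=Z+\Delta+\Sigma^{-1}-I$. Hence $[0,sp]\subset\mathcal N_0$. None of these constants depends on $C_1$, so we can fix $C_1$ to make $(sp,sa)$ admissible.

The set $\mathcal N_0$ lies in the interior of $\mathcal N$. Thus either $\bar s=2$ or $D(\bar sp)=\eta^2$. Every $s\le\bar s$ passes the test on $H$, and $s=1$ is acceptable. If $s>\bar s$ passes the test on $H$, then $sp\in\mathcal N$, and Lemma 2.2 gives $D(sp)\ge\eta^2$. So every acceptable $s$ is at most $\bar s$.

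If bisection is used, its final interval contains a point $s'$ with $D(s'p)\ge\eta^2/3$, namely its right end or $\bar s$. The function $s\mapsto D(sp)$ has Lipschitz constant at most $\kappa^C$. For large $C_3$, its value at the left end is therefore at least $\eta^2/4$. □

**Theorem 3.1** *Assume (9). For a suitable $C_2$, Algorithm 3.1 stops after $O(L^2)$ linear equations and $O(L^2)$ evaluations of $\Gamma$ and $\nabla\Gamma$. Its result lies in $\mathcal N$ and satisfies $\eta/C\le e\le C\eta$ and*

$$|g(p)|\le\omega/4,\quad \|S_p\|_2\le\sqrt2\,e,\quad \|\Delta(p)\|_4\le2L^{3/2}e,\quad \operatorname{tr}(Y\Delta(p))\le-e/2. \tag{11}$$

**Proof** By Lemmas 3.1 and 3.2, every pass starts from admissible values. After step (1),

$$a\le\|S_p\|_2+\|S_p+aY\|_2\le\sqrt3\,e\le1. \tag{12}$$

Thus $s=2$ occurs at most $\log_2\kappa$ times.

We claim that the pass following a step with $s<2$ is the last. That pass starts with $D(q)\ge\eta^2/4$ and $V_q(q,a)\le C\eta/C_2$. Suppose that it does not return. Then $e\le2\eta/C_2$, and so $V_q(p,a)\le C\eta/C_2$. For $d=p-q$ we obtain

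$$N_q^*(\nabla\Gamma(0)^Td)+M_q[S_d]^{1/2}\le C\eta/C_2 .$$

Since $Q_0[d]=\langle d,\nabla\Gamma(0)^Td\rangle$, inequality (8) gives

$$N_q(d)^2\le C(\eta/C_2)N_q(d)+C(\eta/C_2)^2 .$$

Hence $N_q(d)\le C\eta/C_2$, and Lemma 2.3 gives $D(q)\le C\eta^2/C_2^2$. For large $C_2$ this contradicts $D(q)\ge\eta^2/4$. There are therefore $O(L)$ passes, each costing $O(L)$ equations and evaluations.

The bounds on $e$ and the first three bounds in (11) follow from the stopping test, Lemma 3.1 and (7). For the last, write $\Delta=\Delta(p)$. The definition of $D$ and equation (10) give

$$\operatorname{tr}(S_p\Delta)=D(p)-v_p^T(g(p)-g(0)),\qquad \operatorname{tr}\big((S_p+aY)\Delta\big)\le-M_q[S_p+aY]+\omega .$$

Subtracting, and using $|v_p|\le\sqrt\kappa$, we get $a\operatorname{tr}(Y\Delta)\le-e^2+3\sqrt\kappa\,\omega$. Now apply (12). □

## 4 The Mixed Complementarity Problem

We make the following assumptions, with known $\rho\ge1$ and $K$.

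**(A1)** *The MCP has a solution $\bar x$ with $|\bar x|\le\rho$.*

**(A2)** *On $X=B\cap[-2\rho,2\rho]^n$, the map $F$ is monotone, $K$-Lipschitz and bounded in norm by $K$.*

Every solvable monotone problem considered in [5] satisfies (A1) and (A2). There $K$ can be taken polynomial in $n$, $\rho$, $|F(0)|$, $\|\nabla F(0)\|$ and the Lipschitz constant of $\nabla F$.

Let $\kappa=\max\{\kappa_0,n,K,\rho,1/\epsilon\}$ and $\mu=\kappa^{-3}$. With $P$ the projection onto $X$, define the regularized normal map

$$G(x)=F(Px)+2\mu Px+\mu^{-2}(x-Px). \tag{13}$$

It uses $F$ only at feasible points.

**Lemma 4.1** *The map $G$ is strongly monotone with modulus $\mu$ and Lipschitz with constant $2\kappa^6$. If $x^*$ is its zero, then for every $x$,*

$$|r(Px)|\le2\mu\rho+(2+K)|x-x^*| .$$

**Proof** The Lipschitz bound holds because $P$ and $I-P$ are nonexpansive. For two points $x,x'$, let $b=Px-Px'$ and $c=x-x'-b$. Then $b^Tc\ge0$, and

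$$(G(x)-G(x'))^T(b+c)\ge2\mu|b|^2-K|b||c|+\mu^{-2}(|c|^2+b^Tc)\ge\mu|b+c|^2 .$$

The point $\hat x=Px^*$ solves the MCP on $X$ for the map $F+2\mu I$. Add its variational inequality to that of $\bar x$. Monotonicity gives $\hat x^T(\bar x-\hat x)\ge0$, and so $|\hat x|\le\rho$. The artificial bounds are thus inactive, and $\hat x=P_B(\hat x-F(\hat x)-2\mu\hat x)$. Hence $|r(\hat x)|\le2\mu\rho$. Finally, $r$ is $(2+K)$-Lipschitz on $X$. □

The algorithm keeps a mean $m$, a nonsingular matrix $A$ and a parameter $t>0$. Its smooth equation is

$$E\,G(m+Az)=0,\qquad z\ \text{standard normal}. \tag{14}$$

By (1), the $i$th component of $E\,P(m+Az)$ is built from the function $\hat p(\cdot,\beta_i)$ of [5], with the normal density and $\beta_i^2=(AA^T)_{ii}$. For affine $F$, equation (14) involves no other smoothing.

We apply Sections 2 and 3 to the map

$$T(y)=tA^TG(m+Ay),$$

and we measure its centrality by

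$$\Psi(Z)=\operatorname{tr}\cosh(\lambda Z),\qquad \lambda=200\log(8n)\le L .$$

**Algorithm 4.1 Smooth Algorithm for the Monotone MCP.** *Start with $m=0$, $A=\kappa^6I$ and $t=\kappa^{-18}$.*

*(1) If $t\ge\kappa^9$, return $Pm$. Otherwise evaluate $Z=H(0)-I$ for the current map $T$.*

*(2) **Parameter Update** If $\Psi(Z)\le2n$, multiply $t$ by $1+1/(4\lambda)$ and go to step (1).*

*(3) **Centering** Apply Algorithm 3.1 with $Y=\sinh(\lambda Z)/\|\sinh(\lambda Z)\|_2$. With its result $p$, replace $m$ by $m+Av_p$ and $A$ by $A\Sigma_p^{1/2}$. Go to step (1).*

**Lemma 4.2** *At every visit to step (1), $\Psi(Z)\le4n$, conditions (9) hold, and $T$ is monotone and $\kappa^{10}$-Lipschitz. Each centering step decreases $\Psi(Z)$ by at least $\lambda\sqrt n\,\eta/C$.*

**Proof** The bound $\Psi(Z)\le4n$ implies $\|Z\|_\infty\le1/200$. Since $H(0)-t\mu A^TA$ is positive semidefinite, it also implies

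$$t\mu\|A\|^2\le2 \tag{15}$$

in the operator norm. Then $T$ has Lipschitz constant at most $4\kappa^9\le\kappa^{10}$. It remains to control $\Psi$ and $g(0)$, which we do by induction.

*Initial values.* At the start, $T(y)-y$ is bounded in norm by $\kappa^{-4}$. Since $E\nabla T(z)=E\,T(z)z^T$, both $|g(0)|$ and $\|Z\|_\infty$ are at most $\kappa^{-4}$.

*Parameter update.* Allowing for evaluation errors, we have $\Psi(Z)\le2.1n$ beforehand. Each eigenvalue of $Z$ moves by at most $1/(2\lambda)$, so afterwards $\Psi\le2.1n\exp(1/2)\le4n$. A run of consecutive updates multiplies $g(0)$ and $H(0)$ by the same factor. That factor is at most $201/199$, by the bound on $Z$. It therefore suffices that $|g(0)|\le\omega/3$ initially and after each centering step.

*Centering.* The new map is $\Sigma_p^{1/2}T(v_p+\Sigma_p^{1/2}y)$. Its value of $g(0)$ is $\Sigma_p^{1/2}g(p)$, of norm at most $\omega/3$. With $\Delta=\Delta(p)$, its value of $Z$ is

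$$\Sigma_p^{1/2}(Z+\Delta)\Sigma_p^{1/2}=Z+U .$$

By (11),

$$\|U-\Delta\|_2\le3\|Z+\Delta\|_\infty\|S_p\|_2\le e/20,\qquad \|U\|_4\le3L^{3/2}e\le1/\lambda .$$

Let $\gamma=\|\sinh\lambda Z\|_2$. Here $\Psi(Z)\ge1.9n$, and $\|\cosh\lambda Z\|_2^2=n+\gamma^2\ge\Psi(Z)^2/n$. Hence $\gamma\ge\sqrt n$ and $\|\cosh\lambda Z\|_2\le2\gamma$.

We use the Golden–Thompson inequality $\operatorname{tr}\exp(W+W')\le\operatorname{tr}(\exp W\exp W')$ for symmetric matrices [3]. We also use $\exp x\le1+x+x^2$ for $|x|\le1$. These give

$$\Psi(Z+U)-\Psi(Z)\le\lambda\operatorname{tr}(U\sinh\lambda Z)+\lambda^2\|\cosh\lambda Z\|_2\|U\|_4^2 .$$

The computed $Y$ is within $\omega$ of $\gamma^{-1}\sinh\lambda Z$. By (11), the right side is at most

$$\lambda\gamma\Big(-\frac e2+\frac e{20}+\omega\|U\|_2+18\lambda L^3e^2\Big)\le-\frac{\lambda\gamma e}{4},$$

because $\lambda L^3e\le C/L$. Since $e\ge\eta/C$, the decrease follows. □

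We can now state the main result.

**Theorem 4.1** *Let (A1) and (A2) hold, let $\epsilon>0$, and let $\kappa=\max\{\kappa_0,n,K,\rho,1/\epsilon\}$. Suppose that $\Gamma$ and $\nabla\Gamma$ are evaluated with errors at most $\kappa^{-C_3}$. Then:*

*(1) Algorithm 4.1 is well defined. It stops after $O(\sqrt n\log^8\kappa)$ linear equations, each in $n(n+3)/2$ unknowns, and $O(\sqrt n\log^8\kappa)$ evaluations of $\Gamma$ and $\nabla\Gamma$.*

*(2) It returns a point $x\in B$ with $|r(x)|\le\epsilon$.*

*(3) Fix the final $A$. With exact evaluations, Newton's method for (14), started at the final $m$, converges quadratically. Each of its iterates $m_k$, and their limit, satisfies $|r(Pm_k)|\le\epsilon$.*

*(4) Each evaluation of $\Gamma$ and $\nabla\Gamma$ may be replaced by an average over one batch of $\kappa^{O(1)}$ independent random evaluations of $F$ on $X$. Then (1) and (2) hold with probability at least $1-1/\kappa$. This remains true if the values of $F$ carry independent errors with mean zero and mean square at most $\kappa^2$.*

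**Proof** (1) Lemma 4.2 shows that Theorem 3.1 applies at every centering step. There are $O(\lambda\log\kappa)$ parameter updates. Between two of them there are $O(\sqrt n/(\lambda\eta))$ centering steps, again by Lemma 4.2. This makes $O(\sqrt nL^6)$ centering steps in all, each costing $O(L^2)$ equations and evaluations.

(2) and (3). In the coordinates $m+Av$, equation (14) reads $g((v,0))=0$. On the ball $|v|\le1/(80L)$, its Jacobian has symmetric part at least $0.9I$, and so has an inverse of norm at most $1/0.9$. By (5) and (6), this Jacobian is $4L$-Lipschitz there. Also $|g(0)|\le\omega$.

The product of the Lipschitz constant, the residual and the squared norm of the inverse is below $1/2$. By Kantorovich's theorem [8], Newton's method converges quadratically to a zero $\hat v$, and its iterates satisfy $|v|\le3\omega$.

Put $x=m+A(\hat v+z)$. Strong monotonicity, $g((\hat v,0))=0$ and integration by parts give

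$$t\mu\,|m+A\hat v-x^*|^2\le t\,E\,G(x)^T(x-x^*)=\operatorname{tr}H((\hat v,0))\le1.1n .$$

By (15) and $t\mu\ge\kappa^6$, every point $m+Av$ with $|v|\le3\omega$ lies within $2\kappa^{-5/2}$ of $x^*$. Lemma 4.1 bounds the residual of its projection by $2\kappa^{-2}+6\kappa^{-3/2}\le\epsilon$.

(4) The algorithm evaluates $\Gamma$ only where $\|S_p\|_\infty\le1/40$ and $|v_p|\le\kappa$. Apart from the explicit terms from $\Sigma_p^{-1}$, each entry of $\Gamma$ or $\nabla\Gamma$ is an expectation of components of $T(y)$ times polynomials of degree at most three in $\xi=\Sigma_p^{-1}(y-v_p)$. This follows by differentiating the density.

Since $|g(0)|\le\omega$ and $T$ is $\kappa^{10}$-Lipschitz, these integrands have second moments at most $\kappa^C$. Errors in $F$ are multiplied by at most $t\|A\|\le2\kappa^6$, by (15), so the same bound holds with them.

Condition on the accuracy of all earlier evaluations. By Chebyshev's inequality, $\kappa^{O(1)}$ samples give error at most $\kappa^{-C_3}$ in the next one, except with probability $\kappa^{-3}$. There are fewer than $\kappa^2$ evaluations, and a union bound finishes the proof. □

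For feasible $x$, take the multipliers of [5] to be $(F(x))_+$ and $(-F(x))_+$. Each component of the residual used in [5] is then zero or a component of $r(x)$, up to sign. The point in (2) is therefore $\epsilon$-accurate in the sense of that paper.

## 5 Relation to the Interior Point Method

Algorithm 4.1 stays near the set where $\Gamma(0)=0$. If $G$ were the gradient of a convex function $f$, this would be the stationarity condition for

$$t\,E f(m+Az)-\log|\det A| .$$

The logarithmic barrier thus acts on the smoothing density rather than on the constraints. A simple example recovers the central path of [13].

**Example 5.1** *Consider $0\le x\perp c\ge0$ in one variable, with $c>0$. Omit the regularization and the artificial bounds, so that $G(x)=c-\nu(-x)_+$ with a large penalty $\nu$. Let the normal density have mean $m$ and width $\beta$, put $k=m/\beta$, and let $\Phi$ be the standard normal distribution function. Then $\Gamma(0)=0$ reads*

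$$c=\nu\beta\,\hat p(-k,1),\qquad t\nu\beta^2\,\Phi(-k)=1 .$$

*Hence $t\,mc=k\,\hat p(-k,1)/\Phi(-k)$. For fixed $t$, letting $\nu\to\infty$ forces $k\to\infty$, and this ratio tends to $1$. In the limit $mc=1/t$, which is the central path equation.*

Interior point analyses of nonlinear problems assume that the Jacobian changes slowly in a local norm. Proposition 2.1(4) supplies such a property for every monotone Lipschitz map once it has been smoothed.

There is also a lower bound of the same order in a related setting. Bubeck et al. [4, Theorem 1] consider randomized minimization of a Lipschitz convex function on the unit ball, with polynomially many subgradients per batch. They show that accuracy of order $n^{-1/4}$ requires $\sqrt n$ batches, up to logarithms. We do not prove a lower bound on the number of linear equations.

## 6 Conclusion

When the covariance of the smoothing density is adjusted by Newton steps, every solvable monotone MCP with a locally Lipschitz map can be solved to residual $\epsilon$ by order $\sqrt n$ linear equations, up to logarithmic factors. The result is theoretical: the constants are large, and no numerical tests have been made. Three questions remain. Can the equations be reduced to order $n$? Can the sample size be made polynomial in $n$ and $\log\kappa$? Does a comparable bound hold for some nonmonotone regular problems?

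## Appendix

**Proof of Lemma 2.1** Let $\Sigma=cI+2S_p$, whose eigenvalues are at least $0.45$. Let $\xi=\Sigma^{-1}(y-v_p)$ and $w=(v,S)$. Differentiating the density gives $\partial_w^kf=E\,h\varphi_k$, where

$$\varphi_1=v^T\xi+\xi^TS\xi-\operatorname{tr}(S\Sigma^{-1}),$$

$$\varphi_2=\varphi_1^2-(v+2S\xi)^T\Sigma^{-1}(v+2S\xi)+2\operatorname{tr}(S\Sigma^{-1})^2 .$$

We use Gaussian hypercontractivity [14, Chapter 5]. It states that a polynomial $\varphi$ of degree $d$ in a normal vector satisfies

$$(E|\varphi|^j)^{1/j}\le(j-1)^{d/2}(E\varphi^2)^{1/2},\qquad j\ge2 .$$

We have $E\varphi_1^2=v^T\Sigma^{-1}v+2\operatorname{tr}(S\Sigma^{-1})^2\le C\|w\|^2$ and $E|v+2S\xi|^2\le C\|w\|^2$. The case $j=4$ then gives $E\varphi_2^2\le C\|w\|^4$. Since $\varphi_k$ has degree at most $2k$, Hölder's inequality yields

$$|E\,h\varphi_k|\le(\sup h)^{1/j}(Eh)^{1-1/j}(E|\varphi_k|^j)^{1/j}\le\kappa^{12/j}\,b\,(Cj\|w\|)^k .$$

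Take $j=\log\kappa$. □

**Proof of Lemma 2.2** Write $p=(v,S)$, $A_s=(I+2sS)^{1/2}$, $y_s=sv+A_sz$ and $W=A_s-A_{s'}$. These matrices commute, and

$$WA_s=(s-s')S+\tfrac12W^2,\qquad WA_{s'}=(s-s')S-\tfrac12W^2 .$$

Integration by parts gives $E\,(Wz)^TT(y_s)=\operatorname{tr}(WA_sH(sp))$, and likewise for $s'$. Monotonicity of $T$ gives $E\,(y_s-y_{s'})^T(T(y_s)-T(y_{s'}))\ge0$, that is,

$$(s-s')\Big[v^T\big(g(sp)-g(s'p)\big)+\operatorname{tr}S\big(H(sp)-H(s'p)\big)\Big]\ge-\tfrac12\operatorname{tr}W^2\big(H(sp)+H(s'p)\big).$$

Since both points lie in $\mathcal N$, the right side is at least $-1.2(s-s')^2\|S\|_2^2$. The remaining term of $\langle p,\Gamma(sp)-\Gamma(s'p)\rangle$ is

$$\operatorname{tr}S(A_{s'}^{-2}-A_s^{-2})=2(s-s')\operatorname{tr}(S^2A_s^{-2}A_{s'}^{-2})\ge1.8(s-s')\|S\|_2^2 .$$

Dividing the first estimate by $s-s'$ and adding the second proves the lemma. □
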